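# A Short Proof of Privacy-Utility Convergence for Gradient Descent with Decaying Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main result of Fay et al. (2023), which bounds the privacy loss and utility of noisy gradient descent under three decaying noise schedules. The original argument passes through a quadratic recursion, solved by induction and a case analysis. We instead expand a single square. This yields one linear recursion for both convex and strongly convex losses, and in the convex case it telescopes. We recover every bound that the original calculations support, with the same constants and under weaker assumptions. The printed statement omits some factors that arise in those calculations. We restore them and show by example that they cannot be left out.

## 1 Introduction

Training a model under differential privacy means deciding how much noise to add, and when. Early gradients are typically large and tolerate a good deal of noise, while later ones must be measured more precisely. This suggests letting the noise decay as training proceeds.

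Fay et al. (2023) turn this idea into explicit schedules for differentially private empirical risk minimization. Their main result, Proposition 4, concerns $N$ examples in $d$ dimensions and a budget of $\rho$ in zero-concentrated differential privacy (zCDP). It gives an error of order $(d/(\rho N^2))^{1/3}$ for non-convex and convex losses, and of order $d/(\rho N^2)$ for strongly convex losses. The difficulty lies in the convex case, where the last iterate must converge at rate $1/T$ despite the noise. We show that this case is as easy as the other two. Our contributions are the following:

1. We prove all three parts of the result, together with the underlying convergence rates, without a nonlinear recursion or an auxiliary lemma on sequences. The only results we import are the basic rules of zCDP.
2. We weaken two assumptions that cannot hold as originally written: surely bounded iterates, and Lipschitz continuity combined with strong convexity.
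3. We correct the dependence of the printed statement on the problem constants, and prove that corrections are necessary. The orders in $N$, $d$ and $\rho$ are unchanged.

Section 2 fixes notation, and Section 3 states the results. Section 4 gives the counterexamples. Sections 5 and 6 discuss the argument and its sources. All proofs for Section 3 are in Appendix A.

## 2 Background

**Convex optimization** We use two properties of a differentiable function $F:\mathbb R^d\to\mathbb R$.

**Definition 1** (Smoothness and strong convexity). *$F$ is $M$-smooth if the right inequality below holds for all $x,y$, and $\mu$-strongly convex if the left one does:*

$$\frac\mu2\|y-x\|^2\le F(y)-F(x)-\langle\nabla F(x),y-x\rangle\le\frac M2\|y-x\|^2 .$$

Convexity is the case $\mu=0$. We assume that $F^*=\inf F$ is finite and, for convex $F$, attained at a point $\theta^*$. For $\mu>0$ we write $\kappa=M/\mu\ge1$ and $r=1-1/(2\kappa)$.

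**Differential privacy** Two datasets are neighbors if they differ in one entry.

**Definition 2** (DP and zCDP). *Let $P$ and $Q$ range over the output laws of a randomized algorithm on neighboring datasets. The algorithm is $(\epsilon,\delta)$-DP if $P(S)\le e^\epsilon Q(S)+\delta$ for all events $S$. It is $\rho$-zCDP if the Rényi divergences satisfy $D_\alpha(P\|Q)\le\alpha\rho$ for all $\alpha>1$.*

We use three facts from Bun & Steinke (2016):

- If a statistic changes by at most $\Delta$ in Euclidean norm between neighbors, then releasing it with $\mathcal N(0,\sigma^2I)$ noise is $\Delta^2/(2\sigma^2)$-zCDP.
- The zCDP parameters add under adaptive composition and are preserved by post-processing.
- For $\delta\in(0,1)$, $\rho$-zCDP implies $(\epsilon,\delta)$-DP with $\epsilon=\rho+2\sqrt{\rho\log\delta^{-1}}$.

## 3 Analyzing the Schedules with a Linear Recursion

Let $F(\theta)=\frac1N\sum_n f(\theta;x_n)$ be $M$-smooth. Starting from a fixed $\theta_0$, the algorithm computes

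$$\theta_t=\theta_{t-1}-\frac1{2M}\big(\nabla F(\theta_{t-1})+\zeta_t\big),\qquad t=1,2,\dots,\tag{1}$$

with independent $\zeta_t\sim\mathcal N(0,\sigma_t^2I)$. We abbreviate

$$V_t=\mathbb E[F(\theta_t)-F^*],\qquad G_t=\mathbb E\|\nabla F(\theta_t)\|^2,\qquad D_t=\mathbb E\|\theta_t-\theta^*\|^2 .$$

Let $B\ge F(\theta_0)-F^*$. We consider the three settings in Table 1. The initial point and all constants in the algorithm are taken to be public.

| Setting | Assumption | Schedule $\sigma_t^2$ |
|---|---|---|
| (a) | nothing further | $16M^2B/(d\,t^2)$ |
| (b) | $F$ convex, and $D_t\le cR^2$ along the run for some $c\ge1$ | $16M^2R^2/(d\,t^2)$ |
| (c) | $F$ $\mu$-strongly convex, $\mu>0$ | $2\mu B\,r^{t-1}/d$ |

Table 1: The schedules of Fay et al. (2023), who take $B=F(\theta_0)-F^*$. Their assumption $\|\theta_t-\theta^*\|\le R$ gives (b) with $c=1$. In (a) and (b) we read the denominator of their $\sigma_t$ as $t\sqrt d$, as their proofs do.

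### 3.1 Main Idea

A noisy step lowers the expected loss by a multiple of the squared gradient norm, less a noise term. We therefore need a lower bound on the squared gradient norm. Strong convexity supplies one that is linear in the excess loss. Convexity also supplies a linear bound, with *any* slope we like, at the price of an additive error.

**Lemma 1.** *The iterates of Equation 1 satisfy*

$$V_t\le V_{t-1}-\frac{3}{8M}G_{t-1}+\frac{d\sigma_t^2}{8M}.\tag{2}$$

*If $F$ is also $\mu$-strongly convex with $\mu\ge0$, then for every $m\ge\mu$,*

$$V_t\le\Big(1-\frac{3m}{4M}\Big)V_{t-1}+\frac{3m(m-\mu)D_{t-1}+d\sigma_t^2}{8M}.\tag{3}$$

In setting (c) we choose $m=\mu$, and the error vanishes. In setting (b) we choose $m$ of order $1/t$. The error is then of order $1/t^2$, the same as the noise term that is already present.

### 3.2 Privacy cost

For privacy we assume only that

$$\|\nabla f(\theta;x)-\nabla f(\theta;x')\|\le2L\quad\text{for all }\theta,x,x'.\tag{4}$$

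This holds when $f$ is $L$-Lipschitz in $\theta$, and it continues to hold after adding a data-independent regularizer. Given the past, step $t$ is a Gaussian mechanism with sensitivity $2L/N$. Hence $(\theta_1,\dots,\theta_T)$ is $\rho_T$-zCDP with

$$\rho_T=\frac{2L^2}{N^2}\sum_{t=1}^T\sigma_t^{-2}.\tag{5}$$

### 3.3 Convergence

We first state the rates in terms of iterations. They correspond to Proposition 3 of Fay et al. (2023).

**Proposition 1** (Convergence rate). *For every $T\ge1$, in the respective settings,*

$$\text{(a)}\ \ \sum_{t=0}^TG_t\le\frac{8M}3\Big(\frac{\pi^2M}3+1\Big)B,\qquad\text{(b)}\ \ V_T\le\frac{8(1+c)MR^2}{3(T+1)},\qquad\text{(c)}\ \ V_T\le Br^T .$$

Choosing the horizon to fit the privacy budget gives the main result.

**Theorem 1** (Privacy-utility convergence). *Let $F$ be $M$-smooth, let Equation 4 hold, and let $\rho>0$. Define $\tau$ and $T$ as below, and suppose that $\tau\ge1$. Then $(\theta_1,\dots,\theta_T)$ is $\rho$-zCDP, and hence $(\rho+2\sqrt{\rho\log\delta^{-1}},\delta)$-DP for every $\delta\in(0,1)$. Moreover:*

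*(a) In setting (a), with $\tau=\sqrt[3]{8\rho N^2M^2B/(L^2d)}$ and $T=\lfloor\tau\rfloor$,*

$$\mathbb E\Big[\frac1\tau\sum_{t=0}^T\|\nabla F(\theta_t)\|^2\Big]\le\frac{8M}3\Big(\frac{\pi^2M}3+1\Big)\sqrt[3]{\frac{B^2L^2d}{8\rho N^2M^2}} .$$

*(b) In setting (b), with $\tau=\sqrt[3]{8\rho N^2M^2R^2/(L^2d)}$ and $T=\lfloor\tau\rfloor$,*

$$\mathbb E[F(\theta_T)-F^*]\le\frac{4(1+c)}3\sqrt[3]{\frac{L^2MR^4d}{\rho N^2}} .$$

*(c) In setting (c), with $\tau=\log\frac{\rho\mu BN^2}{2\kappa dL^2}\big/\log\frac1r$ and $T=\lceil\tau\rceil$,*

$$\mathbb E[F(\theta_T)-F^*]\le\frac{2\kappa L^2d}{N^2\mu\rho}.$$

The original statement treats $\tau$ as an integer, in which case $T=\tau$. At $c=1$, the constant in (b) is the original $8/3$. The assumption on the iterates can also be dropped entirely, at the cost of replacing $8/3$ by $12$.

**Proposition 2** (The initial distance suffices). *Let $F$ be convex and $M$-smooth with $\|\theta_0-\theta^*\|\le R$. Under schedule (b), $D_t\le8R^2$ for all $t$.*

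### 3.4 Relation to the printed statement

Theorem 1 differs from the printed Proposition 4 in the three places listed in Table 2. In each, our bound is the one that the original calculation gives once the algebra is corrected.

| Part | Printed | Corrected | Where the factor is lost in Fay et al. (2023) |
|---|---|---|---|
| (a) | prefactor $8/3$ | $8M/3$ | dividing by $3/(8M)$ in Appendix B.5 |
| (b) | $R$ under the root | $R^4$ | substituting $T$ into $16MR^2/(3T)$ |
| (c) | $\frac{L^2d}{N^2\mu\rho}$, with $2dL^2$ in the horizon | $\frac{2\kappa L^2d}{N^2\mu\rho}$, with $2\kappa dL^2$ | Appendix B.6 drops $\kappa$ after the bound $2a\kappa r^T$, and its final bound is twice the stated one |

Table 2: Corrections to the printed statement. The printed (a) follows from Theorem 1 when $M\le1$, and the printed (b) when $R\le1$.

Read literally, the printed parts (b) and (c) are vacuous. The iterate $\theta_1$ is Gaussian, so it does not lie surely in any ball, and no function on $\mathbb R^d$ is both Lipschitz and strongly convex. Proposition 2 and Equation 4 supply assumptions that can be met.

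## 4 Counterexamples

We now show that the printed (a) is false, and that the printed (b) and (c) are false under these satisfiable assumptions. The proof of Theorem 1 does not depend on this section.

**Parts (a) and (b)** Let $d=1$. Let $f(\theta;x)=M\theta^2/2$ for $|\theta|\le b$, continued along its tangents, so that $L=Mb$. Fix $\theta_0\in(0,b]$ and choose $\rho$ so that $\tau=1$. The law of $\theta_1=\theta_0/2-\zeta_1/(2M)$ does not depend on $b$, and monotone convergence gives

$$\lim_{b\to\infty}G_1\ge\frac{\sigma_1^2}4,\qquad\lim_{b\to\infty}V_1\ge\frac{\sigma_1^2}{8M}.$$

In (a), with $B=F(\theta_0)$, the first limit is at least $4M^2B$. The printed bound equals $\frac83(\pi^2M/3+1)B$, which is smaller for $M\ge3$. In (b), with $M=1$ and $\theta_0=R$, the second limit is at least $2R^2$. The printed bound equals $16R/3$, which is smaller for $R\ge3$.

**Part (c)** Let $d=N=L=\mu=1$, $M=\kappa$, and $f(\theta;x)=\theta^2/2-x\theta$ for $x\in[-1,1]$. Take $\theta_0=\sqrt{2\kappa}-1$ and $B=\kappa$. This is the largest initial excess loss, attained at $x=-1$. Fix $\rho$ and $\delta$, and hence $\epsilon$.

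The iterates reveal the values $x-\zeta_t=\theta_{t-1}+2\kappa(\theta_t-\theta_{t-1})$. Their average with weights $\sigma_t^{-2}$ has law $\mathcal N(x,1/p)$, where

$$p=\sum_{t=1}^T\sigma_t^{-2}=r\,(r^{-T}-1)\ge\tfrac12(r^{-T}-1).$$

For $x=\pm1$, Chebyshev's inequality shows that this average has the wrong sign with probability at most $1/p$. Thus $(\epsilon,\delta)$-DP requires $1-1/p\le e^\epsilon/p+\delta$, which implies

$$r^{-T}\le C:=1+\frac{2(1+e^\epsilon)}{1-\delta}.$$

The printed horizon has $r^{-T}=\rho\kappa/2$, up to rounding, so it violates the privacy claim for large $\kappa$.

No other horizon rescues the printed bound. Since $\mathbb E\theta_T-x=r^T(\theta_0-x)$, every private horizon has $V_T\ge\kappa r^{2T}\ge\kappa/C^2$ at $x=-1$. The printed bound is $1/\rho$, whereas our bound $2\kappa/\rho$ has the correct order in $\kappa$.

## 5 Discussion and Future Work

The simplification is concentrated in the one difficult step of the original proof. There, Cauchy–Schwarz and Jensen's inequality produce a recursion that is quadratic in $V_t$. It is solved by a separate result (Fay et al., 2023, Lemma 2), which has side conditions on the initial value and the noise level. Its proof is an induction that locates the vertex of a parabola and treats $t\le3$ and $t\ge4$ by different estimates.

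We replace all of this by one substitution in Equation 3 and a telescoping sum. The initial value receives weight zero, so it needs no condition. The same equation gives the strongly convex case. Our treatment of part (a) and of privacy follows the original, where both were already direct summations.

Heavier tools can improve the constant obtained from Proposition 2. Put $n=T+1$. For convex, $M$-smooth $F$ with $\|\theta_0-\theta^*\|\le R$, the last-iterate bound of Grimmer & Shen (2026), as stated by Condat & Richtárik (2026, Table 1), specializes to

$$V_T\le\frac{MR^2}{2n}+\sum_{t=1}^T\frac{d\sigma_t^2}{8M(n-t)}.$$

Under schedule (b), partial fractions turn the right side into

$$\frac{MR^2}{n}\Big(\frac12+2\sum_{t=1}^T\frac1{t^2}+\frac4n\sum_{t=1}^T\frac1t\Big).$$

The two sums are at most $\pi^2/6-1/n$ and $n/3+1/2$, respectively, so the bracket is at most $11/6+\pi^2/3<16/3$. Thus the bounds for $c=1$ hold under the initial-distance assumption alone. We use this observation nowhere else. It would be interesting to obtain it by an argument as short as the one in Appendix A.

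## 6 Related Work

**Decaying noise** Non-uniform allocation of the privacy budget was studied by Lee & Kifer (2018) and Yu et al. (2019). Hong et al. (2022) analyze geometric schedules under the Polyak–Łojasiewicz (PL) inequality. The schedules considered here, and the plan of combining the descent inequality (2) with zCDP composition, are due to Fay et al. (2023). We are not aware of another proof of their result.

**Linear recursions** The ingredients of our argument are classical. For $m=\mu$, Equation 6 below is the usual derivation of the PL inequality from strong convexity (Polyak, 1963; Karimi et al., 2016). Pairing a contraction of the form $1-2/(t+1)$ with quadratic weights is familiar from stochastic subgradient methods (Lacoste-Julien et al., 2012), and a similar recursion underlies the Frank–Wolfe rate (Jaggi, 2013). The closest rate we know is that of Doikov & Nesterov (2020, Theorem 1). They show that errors of order $1/t^2$ preserve the $1/t$ rate of a deterministic, monotone gradient method with bounded level sets. Our contribution is to show that these devices remove the nonlinear part of the analysis of Fay et al. (2023) with no loss in its constant.

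**Last iterates** Grimmer & Shen (2026) determine the exact worst case of stochastic gradient descent on smooth convex functions, using interpolation inequalities and an auxiliary sequence. Condat & Richtárik (2026) recover and extend this result using Moreau envelopes. These analyses are sharper and more general than ours, but Theorem 1 needs none of their machinery.

## References

M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

L. Condat and P. Richtárik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428, 2026.

N. Doikov and Y. Nesterov. Inexact tensor methods with dynamic accuracies. *ICML*, 2020.

D. Fay, S. Magnússon, J. Sjölund, and M. Johansson. Adaptive hyperparameter selection for differentially private gradient descent. *TMLR*, 2023.

B. Grimmer and Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.

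J. Hong, Z. Wang, and J. Zhou. Dynamic privacy budget allocation improves data efficiency of differentially private gradient descent. *FAccT*, 2022.

M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

S. Lacoste-Julien, M. Schmidt, and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

J. Lee and D. Kifer. Concentrated differentially private gradient descent with adaptive per-iteration privacy budget. *KDD*, 2018.

B. T. Polyak. Gradient methods for minimizing functionals. *Zh. Vychisl. Mat. Mat. Fiz.*, 3(4), 1963.

L. Yu, L. Liu, C. Pu, M. E. Gursoy, and S. Truex. Differentially private model publishing for deep learning. *IEEE Symposium on Security and Privacy*, 2019.

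## A Proofs

Throughout, $g=\nabla F(\theta_{t-1})$ and, for convex $F$, $e=\theta_{t-1}-\theta^*$.

### A.1 Lemma 1

*Proof.* The noise $\zeta_t$ is centered and independent of $\theta_{t-1}$, with $\mathbb E\|\zeta_t\|^2=d\sigma_t^2$. Smoothness therefore gives

$$\mathbb E[F(\theta_t)\mid\theta_{t-1}]\le F(\theta_{t-1})-\frac{\|g\|^2}{2M}+\frac{\|g\|^2+d\sigma_t^2}{8M}.$$

Taking expectations yields Equation 2. Since $F\ge F^*$, this also shows that all $V_t$ and $G_t$ are finite.

Definition 1 gives $\langle g,e\rangle\ge F(\theta_{t-1})-F^*+\frac\mu2\|e\|^2$. Expanding $\|g-me\|^2\ge0$, we find

$$\|g\|^2\ge2m\langle g,e\rangle-m^2\|e\|^2\ge2m\big(F(\theta_{t-1})-F^*\big)-m(m-\mu)\|e\|^2.\tag{6}$$

Taking expectations and substituting into Equation 2 yields Equation 3. $\square$

### A.2 Proposition 1

*Proof.* (a) Sum Equation 2 over $t=1,\dots,T+1$, where the last step is used only in the analysis. Since $V_0\le B$ and $V_{T+1}\ge0$,

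$$\frac3{8M}\sum_{t=0}^TG_t\le B+\sum_{t\ge1}\frac{2MB}{t^2}=\Big(1+\frac{\pi^2M}3\Big)B .$$

(b) Put $\mu=0$ and $m=\frac{8M}{3(t+1)}$ in Equation 3, and multiply by $t(t+1)$. With $u=\frac t{t+1}\in[\frac12,1]$,

$$t(t+1)V_t-(t-1)t\,V_{t-1}\le MR^2\Big(\frac{8c}3u+\frac2u\Big)\le\frac{8(1+c)}3MR^2 .$$

The last inequality holds because $c\ge1$ and the bracket is convex in $u$, with endpoint values $\frac{4c}3+4$ and $\frac{8c}3+2$. Now sum over $t=1,\dots,T$ and divide by $T(T+1)$.

(c) Put $m=\mu$ in Equation 3 to get $V_t\le(1-\frac3{4\kappa})V_{t-1}+\frac1{4\kappa}Br^{t-1}$. Equivalently,

$$V_t-Br^t\le\Big(1-\frac3{4\kappa}\Big)\big(V_{t-1}-Br^{t-1}\big).$$

The factor is positive and $V_0\le B$, so $V_T\le Br^T$. $\square$

### A.3 Theorem 1

*Proof.* In (a) and (b), Equation 5 reads $\rho_T=\rho\,\tau^{-3}\sum_{t=1}^Tt^2\le\rho(T/\tau)^3\le\rho$. The utility bounds follow from Proposition 1, by dividing by $\tau$ in (a) and using $T+1\ge\tau$ in (b).

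In (c), the definition of $\tau$ says that $Br^\tau=2\kappa L^2d/(N^2\mu\rho)$. Since $T\ge\tau$, Proposition 1 gives $V_T\le Br^\tau$, as claimed. Since $T\le\tau+1$ and $1/(1-r)=2\kappa$,

$$\rho_T=\frac{L^2d}{N^2\mu B}\sum_{t=1}^Tr^{1-t}\le\frac{2\kappa L^2d}{N^2\mu B}\,r^{1-T}=\rho\,r^{\tau+1-T}\le\rho .$$

The $(\epsilon,\delta)$ guarantee follows from the conversion in Section 2. $\square$

### A.4 Proposition 2

*Proof.* Convexity and smoothness give

$$\langle g,e\rangle\ge F(\theta_{t-1})-F^*\ge F(\theta_{t-1})-F(\theta_{t-1}-g/M)\ge\frac{\|g\|^2}{2M}.$$

Therefore

$$\mathbb E\big[\|\theta_t-\theta^*\|^2\mid\theta_{t-1}\big]=\|e\|^2-\frac{\langle g,e\rangle}M+\frac{\|g\|^2+d\sigma_t^2}{4M^2}\le\|e\|^2+\frac{4R^2}{t^2}.$$

Taking expectations and summing gives $D_t\le(1+2\pi^2/3)R^2<8R^2$. $\square$
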